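# A sharp threshold for rank-based inference in spatial factor copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula models for replicated spatial data are often fitted by maximizing the copula likelihood of the site-wise ranks. We determine when this method works for a class of Pareto-mixture copulas that includes the Gaussian copula. Suppose that $n=d^{\gamma+o(1)}$ replicates are observed at $d$ grid sites in a fixed region, and let $\mu_2$ be the smoothness of the powered-exponential correlation. The estimator is consistent if $\gamma>\mu_2/4$. If $0<\gamma<\mu_2/4$, the fitted smoothness converges to the wrong value $\mu_2/2+2\gamma$, and the fitted tail dependence coefficients converge to zero whatever their true values. We also show that the minimax rate for $\mu_2$ with unknown margins is $\{nd\min(1,nd^{-\mu_2/4})\}^{-1/2}$, and we attain it with Kendall's tau. In contrast, no number of sites improves on the rate $n^{-1/2}$ for the tail and skewness parameters, or for the range when $\mu_2>1$.

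## 1 Introduction

Spatial data often combine non-Gaussian dependence with marginal distributions that change from site to site. Copula models treat these two features separately. Krupskii et al. (2018) obtained tail dependence by adding a common factor to a Gaussian process, and Krupskii (2026) allowed the effect of the factors to vary in space. The resulting Pareto-mixture copulas have asymmetric tails, and their likelihoods remain tractable when the number of sites $d$ is large.

The usual way to fit such models without specifying the margins is the semiparametric estimator of Genest et al. (1995) and Shih and Louis (1995). Its justification assumes that $d$ is fixed, and simulations suggest that this assumption matters. In Krupskii (2026, Section 5), additional sites improve the estimates based on parametric margins but not the semiparametric ones. Krupskii et al. (2018, Section 4.1) report a bias that is especially large when there are many sites. The review of Bücher and Klein (2026) notes that theory for spatial copulas with semiparametric margins is limited.

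Information bounds for ranks are available for Gaussian copulas of fixed dimension (Hoff et al., 2014; Segers et al., 2014). High-dimensional results such as those of Liu et al. (2012) control entrywise errors in the correlation matrix, which is not enough when that matrix becomes singular. Fixed-domain theory is well developed for Gaussian fields that are observed directly (Stein, 1999; Zhang, 2004; Castruccio, 2026; Simas and Wallin, 2026). Chan and Wood (2004) allow an unknown smooth transformation, but it is the same at all sites.

In this paper, every site has its own arbitrary margin, and both $d$ and the number of replicates $n$ grow. The key quantity is $n\sigma$, where $\sigma=d^{-\mu_2/4}$ is the size of a latent increment between neighboring sites. When $n\sigma$ is small, the rank of a replicate seldom changes between neighbors. Its rescaled rank is then a step function whose mean squared increment is of order $\sigma/n$, which is much larger than $\sigma^2$. Exponential tails magnify these steps, and the likelihood responds by removing the exponential factors. The method thus erases the tail dependence that the model was built to capture.

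Section 2 defines the model. Section 3 establishes the threshold for the semiparametric estimator, Section 4 gives the optimal rates, and Section 5 lists the limitations. Technical proofs are in the Appendix.

## 2 The model and its basic properties

### 2.1 The model and its copula

On $\mathcal D=[0,1]^2$, consider the process
$$W(s)=Z(s)+a(s;\eta)^\top V=Z(s)+\sum_{k=0}^K a_k(s;\eta)V_k. \tag{1}$$
Here $Z$ is a centered Gaussian process with covariance $\rho(s-t)=\exp\{-(|s-t|/\mu_1)^{\mu_2}\}$, the factor $V_0$ is half-normal, $V_1,\dots,V_K$ are $\mathrm{Exp}(1)$, and all are independent. The process $e^W$ is a Pareto mixture with the same copula.

**Assumption 1.** The parameter $\theta=(\mu_1,\mu_2,\eta)$ lies in $\Theta=I_1\times I_2\times\mathcal E$, where $I_1\subset(0,\infty)$ and $I_2\subset(0,2)$ are compact intervals and $\mathcal E$ is a compact box. The loadings $a_k$ are real analytic on a neighborhood of $\mathcal D\times\mathcal E$.

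This assumption holds throughout. It covers the four models fitted by Krupskii (2026). Model M1 has an affine $a_0$, with $a_1=\alpha_U$ and $a_2=-\alpha_L$. Model M2 has $a_0=0$, a constant $a_1$, and $a_2=b\exp(\beta_1s_1+\beta_2s_2)$, where we allow $b\ge0$. The stationary factor copula M3 and the Gaussian copula M4 are special cases of M1.

The sites form the grid $S=\{h,2h,\dots,1\}^2$, so $d=h^{-2}$. We observe $g_s\{W_i(s)\}$ for $s\in S$ and $i\le n$. The $W_i=Z_i+a^\top V_i$ are independent copies of $W$, and the $g_s$ are unknown continuous strictly increasing functions. Let $R_{is}$ be the rank of replicate $i$ at site $s$.

We write $\theta^\circ$ for the true parameter and put
$$H=\mu_2/2,\qquad \sigma=h^{H^\circ},\qquad \ell=\ln^2d,\qquad \bar u=\min(u,1-u).$$
The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$, $d$ or $\theta$. "With high probability" means with probability tending to one.

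### 2.2 The Gaussian component and the margins

Let $\Omega$ be the covariance matrix of $Z$ on $S$, and let $\|x\|_\Omega^2=x^\top\Omega^{-1}x$. With $e=(1,0)$ and $b\in\{1,2\}$, define the seventh-order difference
$$\nabla_bx(s)=\sum_{l=0}^7(-1)^l\binom7l x(s+lbhe).$$
Sums involving $\nabla_b$ run over the sites where it is defined. Put $h_j=2^jh$, and choose $J$ so that $1\le h_J<2$.

**Lemma 1.**

(a) For $0\le j\le J$ there are $O(h_j^{-2})$ functions $\varphi_\lambda:S\to[0,1]$, $\lambda\in\Gamma_j$, whose supports have diameter $O(h_j)$ and bounded overlap, such that for all $x$ and $y$,
$$x=\sum_{j=0}^J\sum_{\lambda\in\Gamma_j}\xi_\lambda(x)\varphi_\lambda,\qquad \Big\|\sum_{\lambda\in\Gamma_j}y_\lambda\varphi_\lambda\Big\|_\Omega^2\lesssim h_j^{-2H}\sum_{\lambda\in\Gamma_j} y_\lambda^2 .$$
For $j<J$, $\xi_\lambda(x)$ is the difference of $x$ between two sites at distance $O(h_j)$. For $j=J$, it is the value of $x$ at one site.

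(b) We have $\Omega\succeq ch^{2H}I$, $\ \ln\det\Omega=d\ln h^{2H}+O(d)$, and $\|a_k\|_\Omega+\|\partial_\eta a_k\|_\Omega\lesssim1$.

(c) The covariance matrix of $\nabla_bZ$ has norm $O(h^{2H})$. Its diagonal entries equal
$$v_b(\theta)=\kappa(\mu_2)(bh/\mu_1)^{\mu_2}\{1+O(h^{\mu_2})\},$$
where $\kappa$ is positive and continuous.

Let $F=F_{s,\eta}$ be the CDF of $W(s)$, and let $q=q_{s,\eta}=F'\circ F^{-1}$.

**Lemma 2.**

(a) We have $c\bar u\le q(u)\le\phi\{\Phi^{-1}(u)\}$ and $|q'(u)|\le q(u)/\bar u$. In particular, $\Phi^{-1}\circ F$ is 1-Lipschitz.

(b) Let $k\ge1$. If $a_k(s)>0$, then $q(u)\le(1-u)/a_k(s)$. If $a_k(s)<0$, then $q(u)\le u/|a_k(s)|$.

(c) The quantile $F^{-1}_{s,\eta}(u)$ and its gradient in $(s,\eta)$ are $O\{\ln(1/\bar u)\}$.

The proofs are in Appendix A.1.

## 3 The semiparametric estimator

### 3.1 Likelihood function and the threshold

For an array $u=(u_{is})$, put $w_i(s)=F_{s,\eta}^{-1}(u_{is})$. The copula log-likelihood multiplied by $-2/(nd)$ is
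$$M(\theta;u)=\frac1d\ln\det(2\pi\Omega)+\Lambda_\theta(w)^2+\frac2{nd}\sum_{i,s}\ln q_{s,\eta}(u_{is}), \tag{2}$$
where $\Lambda_\theta\ge0$ is defined by
$$\Lambda_\theta(w)^2=-\frac2{nd}\sum_i\ln \mathrm E_V\exp\big(-\tfrac12\|w_i-a^\top V\|_\Omega^2\big).$$
The semiparametric estimator $\hat\theta$ is any minimizer of $M(\theta;\hat U)$ over $\Theta$, where $\hat U_{is}=(R_{is}-1/2)/n$.

**Theorem 1.** Let $d\to\infty$ and $\ln n/\ln d\to\gamma\in(0,\infty)$. The following limits hold in probability.

(a) If $\gamma>\mu_2^\circ/4$, then $(\hat\mu_1,\hat\mu_2)\to(\mu_1^\circ,\mu_2^\circ)$. The fitted loadings converge uniformly to the true ones, up to relabeling of the exponential factors.

(b) Let $\gamma<\mu_2^\circ/4$. Suppose that $\mu_2^\circ/2\in I_2$ and that the model contains the Gaussian copula, that is, $a(\cdot;\eta)\equiv0$ for some $\eta\in\mathcal E$. Then
$$\hat\mu_2\to\frac{\mu_2^\circ}2+2\gamma<\mu_2^\circ,\qquad \max_{1\le k\le K}\ \sup_{s\in\mathcal D}|a_k(s;\hat\eta)|\to0 .$$

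For distinct $s,t$, the upper tail dependence coefficient is
$$\lambda_U=\limsup_{u\uparrow1}\Pr\{W(t)>F_{t,\eta}^{-1}(u)\mid W(s)>F_{s,\eta}^{-1}(u)\},$$
and $\lambda_L$ is the same quantity for $-W$.

**Corollary 1.** Under the conditions of Theorem 1(b), the fitted $\lambda_L$ and $\lambda_U$ tend to zero in probability for every fixed pair $s\ne t$.

**Proof of Corollary 1:** Suppose that all exponential loadings are at most $\delta$ in absolute value. Write $Z(s)=\rho(s-t)Z(t)+b\zeta$, where $b\ge c$ and $\zeta\sim N(0,1)$ is independent of $(Z(t),V)$. The variable $T=W(s)-b\zeta$ is log-concave, and $\mathrm Ee^{zT}<\infty$ for $0<z<1/\delta$. Its hazard rate therefore increases to a limit of at least $1/\delta$. For any $m$,
$$\limsup_{x\to\infty}\Pr\{\zeta\le m\mid W(s)>x\}\le\limsup_{x\to\infty}\frac{\Pr(T>x-bm)}{\Phi(-m-1)\Pr(T>x-bm-b)}\le\frac{e^{-b/\delta}}{\Phi(-m-1)} .$$
Since $\zeta$ is independent of $W(t)$, we get $\lambda_U\le\Phi(-m)+e^{-b/\delta}/\Phi(-m-1)$. Let $\delta\to0$ and then $m\to\infty$. The lower tail is treated in the same way. $\Box$

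### 3.2 Bounds for the likelihood and the ranks

Let $U_{is}=F_{s,\eta^\circ}\{W_i(s)\}$, and define
$$w_i^\eta(s)=F^{-1}_{s,\eta}(U_{is}),\qquad \hat w_i^\eta(s)=F^{-1}_{s,\eta}(\hat U_{is}).$$
Let $\mathcal G$ be the event that, for every $i$:

- $|V_i|\le\ell$, $\ |Z_i(s)|\le\ell$ and $|Z_i(s)-Z_i(t)|\le\ell\max(|s-t|,h)^{H^\circ}$ for all $s,t\in\mathcal D$;
- $|\Phi^{-1}(U_{is})|\le\ell$ and $|\hat U_{is}-U_{is}|\le n^{-1/3}$ for all $s\in S$.

By Gaussian concentration and Hoeffding's inequality, $\Pr(\mathcal G^c)$ decreases faster than any power of $d$. For an array $w$, put
$$\|w\|_\theta^2=\frac1{nd}\sum_i\|w_i\|_\Omega^2,\qquad Q(w)=\frac1{nd}\sum_{i,s}\{\nabla_1w_i(s)\}^2 .$$

**Lemma 3.**

(a) We have $|\Lambda_\theta(w)-\Lambda_\theta(w')|\le\|w-w'\|_\theta$ and $\Lambda_\theta(0)\lesssim1$.

(b) If $\max|w_i(s)|\le d^{1/4}$, then $\Lambda_\theta(w)^2\ge ch^{-2H}Q(w)-C$.

(c) Let $x^\eta$ be random arrays with $\mathrm E\sup_\eta x_i^\eta(s)^2\le B_0^2$ and $\mathrm E\sup_\eta\{x_i^\eta(t)-x_i^\eta(s)\}^2\le B_1^2$ for all $i$ and all neighbors $s,t$. Then $\mathrm E\sup_\theta h^{2H}\|x^\eta\|_\theta^2\lesssim B_1^2+h^2B_0^2$.

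**Lemma 4.** Let $s,t$ be neighbors.

(a) We have $\mathrm E\big[1_{\mathcal G}\{\Phi^{-1}(\hat U_{it})-\Phi^{-1}(\hat U_{is})\}^2\big]\lesssim\sigma^2+\sigma\sqrt{\ln n}/n$.

(b) If $\gamma>\mu_2^\circ/4$, there is $\epsilon>0$ such that $x^\eta=\hat w^\eta-w^\eta$ satisfies
$$\mathrm E\big[1_{\mathcal G}\sup_\eta\{x_i^\eta(t)-x_i^\eta(s)\}^2\big]\lesssim\sigma^2h^{2\epsilon}.$$

The proofs are in Appendix A.2. By Lemma 2(a), the last term of (2) is bounded when $u=\hat U$. Hence
$$M(\theta;\hat U)=\ln h^{2H}+\Lambda_\theta(\hat w^\eta)^2+O(1). \tag{3}$$

### 3.3 Consistency above the threshold

**Proof of Theorem 1(a):** Below, $\epsilon>0$ is a sufficiently small constant.

*Step 1: quadratic variations.* The map $T_{s,\eta}=F_{s,\eta}^{-1}\circ F_{s,\eta^\circ}$ is smooth in all its arguments and has a positive derivative. Define
$$Q_{ib}(\eta)=\frac1d\sum_s\{\nabla_bw_i^\eta(s)\}^2,\qquad \mathcal J_\eta(x)=\int_{\mathcal D}T_{s,\eta}'\{x(s)\}^2\,ds .$$
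We claim that for each fixed $B$, with high probability,
$$Q_{ib}(\eta)=v_b(\theta^\circ)\{\mathcal J_\eta(W_i)+O(h^\epsilon)\} \tag{4}$$
for all $\eta$, both $b$, and all $i$ with $\sup|W_i|\le B$.

Indeed, on $\mathcal G$ Taylor's formula gives
$$\nabla_bw_i^\eta(s)=T'_{s,\eta}\{W_i(s)\}\nabla_bZ_i(s)+O(\sigma^2\ell^2+h\ell).$$
Divide $\mathcal D$ into squares with sides of order $h^{1/2}$. On each square the weight $T'_{s,\eta}\{W_i(s)\}$ varies by $O(h^{H^\circ/2}\ell)$. By Lemma 1(c) and the Hanson–Wright inequality, the average of $(\nabla_bZ_i)^2$ over the square is $v_b(\theta^\circ)\{1+O(h^{1/4})\}$, except with probability $\exp(-ch^{-1/2})$. A union bound gives (4).

The process $W$ has full support in $C(\mathcal D)$, because the Cameron–Martin space of $Z$ contains all smooth functions. So any fixed ball in $C(\mathcal D)$ contains at least $cn$ of the replicates with high probability. In particular, (4) gives $\inf_\eta Q(w^\eta)\ge c\sigma^2$ with high probability.

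*Step 2: replacing the ranks.* Lemmas 3(a), 3(c) and 4(b) give, uniformly in $\theta$,
$$|\Lambda_\theta(\hat w^\eta)-\Lambda_\theta(w^\eta)|\le O_P(h^\epsilon)\,\sigma h^{-H}. \tag{5}$$
Since $\mathrm E\|W\|^2_{\theta^\circ}\lesssim1$, we have $\Lambda_{\theta^\circ}(\hat w^{\eta^\circ})=O_P(1)$. Then (3) and the definition of $\hat\theta$ give $\Lambda_{\hat\theta}(\hat w^{\hat\eta})^2=O_P(\ln d)$. On the other hand, Lemma 3(b) and Step 1 give $\Lambda_\theta(w^\eta)\ge c\sigma h^{-H}-C$. Together with (5), this yields $\sigma h^{-\hat H}=O_P(\sqrt{\ln d})$.

Replacing $\hat U$ by $U$ therefore changes the second term of (2) by $O_P(h^\epsilon\ln d)$, at both $\hat\theta$ and $\theta^\circ$. By Lemma 2(a), on $\mathcal G$ each $\ln q_{s,\eta}$ changes by $O(n^{-1/6})$ if $\bar U_{is}\ge n^{-1/6}$, and by $O(\ell^2)$ otherwise. Consequently,
$$M(\hat\theta;U)\le M(\theta^\circ;U)+o_P(h^{\epsilon/2}).$$

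On $\mathcal G$, the function $M(\cdot;U)$ is Lipschitz with a constant that is polynomial in $d$. To see this, note that $\Omega^{-1}$, $\partial_\theta\Omega$, $w^\eta$ and $\partial_\eta w^\eta$ are polynomially bounded. Apart from the determinant, each summand in (2) has the form $\ln\mathrm E_Ve^{-\Xi}$, with $\Xi$ quadratic in $V$. Its gradient is at most
$$d^C\,\mathrm E_V\{(1+|V|^2)e^{-\Xi}\}/\mathrm E_Ve^{-\Xi}.$$
The denominator is at least $\exp(-d^C)$ by Jensen's inequality, so truncation at $|V|=d^{C+1}$ gives a polynomial bound.

Hence there is a deterministic net in $\Theta$, of polynomial size, whose nearest point $\tilde\theta$ to $\hat\theta$ satisfies $|\tilde\theta-\hat\theta|\le1/d$ and, with high probability,
$$M(\tilde\theta;U)\le M(\theta^\circ;U)+h^{\epsilon/2}. \tag{6}$$

*Step 3: change of measure.* We use the testing argument of Schwartz (1965). Call replicate $i$ *typical for* $\theta$ if $|Q_{ib}(\eta)/v_b(\theta)-1|\le1/\ell$ for $b=1,2$. Let $\mathcal B_\theta$ be the event that more than $n/\ell$ replicates are not typical.

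If $U$ is drawn from the copula with parameter $\theta$, then $w_i^\eta$ follows (1) with that parameter. We have $\nabla_b(a^\top V)=O(h)$ when $|V|\le d^3$. By the Hanson–Wright inequality, each replicate is therefore typical except with probability $\exp(-cd/\ell^2)$. Thus $\Pr_\theta(\mathcal B_\theta)\le2^n\exp(-cnd/\ell^3)$, and
$$\Pr\nolimits_{\theta^\circ}\{\mathcal B_\theta,\ M(\theta;U)\le M(\theta^\circ;U)+h^{\epsilon/2}\}\le\exp(ndh^{\epsilon/2})\,2^n\exp(-cnd/\ell^3).$$
Sum this over the net and use (6). With high probability, all but $n/\ell$ replicates are typical for $\tilde\theta$.

*Step 4: identification.* With high probability, any fixed ball in $C(\mathcal D)$ now contains a typical $W_i$. For this replicate, (4) gives
$$v_b(\tilde\theta)/v_b(\theta^\circ)=\mathcal J_{\tilde\eta}(W_i)\{1+O(1/\ell)\},\qquad b=1,2 .$$
Dividing the two equations and using Lemma 1(c), we obtain $\tilde\mu_2-\mu_2^\circ=O(1/\ell)$. Hence $h^{\tilde\mu_2-\mu_2^\circ}\to1$. Since the ball is arbitrary, for every $x\in C(\mathcal D)$,
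$$\mathcal J_{\tilde\eta}(x)-(\mu_1^\circ/\tilde\mu_1)^{\mu_2^\circ}\to0\quad\text{in probability}.$$
Every subsequence has a further subsequence along which this holds almost surely for a countable dense set of $x$. Along it, each limit point $(\mu_1^*,\eta^*)$ satisfies $\mathcal J_{\eta^*}\equiv(\mu_1^\circ/\mu_1^*)^{\mu_2^\circ}$. Changing $x$ only near a point $s$ shows that $T'_{s,\eta^*}$ is constant. Thus $T_{s,\eta^*}(x)=c_sx+b_s$ with $c_s>0$.

The moment generating function of $W(s)$ extends to the meromorphic function
$$2e^{(1+a_0^2)z^2/2}\,\Phi(a_0z)\prod_{k\ge1}(1-a_kz)^{-1}.$$
Comparing poles shows that the $a_k^*$, $k\ge1$, are a permutation of the $c_sa_k^\circ$. The entire function $\Phi$ has zeros, since it has order two and is not the exponential of a quadratic. It cannot vanish at both $z$ and $-z$, because $\Phi(z)+\Phi(-z)=1$. Comparing the zeros of smallest modulus therefore gives $a_0^*=c_sa_0^\circ$.

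What remains is $e^{z^2/2}=e^{c_s^2z^2/2+b_sz}$, so $c_s=1$. Hence $\mathcal J_{\eta^*}\equiv1$ and $\mu_1^*=\mu_1^\circ$. One permutation applies on a set of $s$ with nonempty interior, and by analyticity it applies everywhere. $\Box$

### 3.4 Loss of tail dependence below the threshold

**Proof of Theorem 1(b):** Now $n\sigma$ tends to zero as a power of $d$. Write $A(\eta)=\max_{k\ge1}\sup_s|a_k(s;\eta)|$. We first show that for every $\delta>0$, with high probability,
$$\inf_\eta Q(\hat w^\eta)\ge c\,\frac\sigma n,\qquad \inf_{A(\eta)\ge\delta}Q(\hat w^\eta)\ge c_\delta\,\frac{\sigma\ln n}n . \tag{7}$$

*Step 1: counting swaps.* Let $\mathcal A_{ij}(s)$ be the event that $W_i>W_j$ at $s$ and $W_i<W_j$ at $s+lhe$ for $l=1,\dots,7$. Call this swap *isolated* if no third replicate changes its order with $i$ among these eight sites.

Choose $0<\epsilon<1/8$ so that $n^{1+2\epsilon}\sigma\ell^2\to0$. For a fixed closed square $\mathcal D'$ in the interior of $\mathcal D$ and a weight $0\le\psi\le n^{2\epsilon}$, consider the U-statistic
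$$\Sigma=\frac1{n(n-1)d\sigma}\sum_{i\ne j}\ \sum_{s\in S\cap\mathcal D'}\psi(U_{is})1\{\mathcal A_{ij}(s)\}.$$
It is polynomially bounded, so $\mathcal G^c$ is negligible in the moment calculations below. Put $Y=W_i-W_j$.

Condition on values of $Z_i(s),Z_j(s),V_i,V_j$ that are bounded by $\ell$. The seven increments $Y(s+lhe)-Y(s)$ are then Gaussian with means $o(\sigma)$. By Lemma 1(b), their covariance matrix has eigenvalues of order $\sigma^2$. So $\mathcal A_{ij}(s)$ has conditional probability at least $c$ whenever $0<Y(s)<\sigma$. By Lemma 2(a), $\Pr\{0<Y(s)<\sigma\mid U_{is}=u\}\gtrsim\sigma\bar u$. Therefore
$$\mathrm E\Sigma\ge c\int_0^1\psi(u)\bar u\,du-o(1).$$

On $\mathcal G$, any change of order among the eight sites requires $|Y(s)|\le C\sigma\ell$. The density of $(Y(s),Y(t))$ is $O(|s-t|^{-H^\circ})$. The kernel of $\Sigma$ thus has second moment $O(n^{4\epsilon}\ell^2)$, and $\mathrm{Var}\,\Sigma\lesssim n^{4\epsilon-1}\ell^2\to0$.

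A swap that is not isolated requires two other replicates to be within $C\sigma\ell$ of $W_i(s)$. Such swaps contribute $O(n^{1+2\epsilon}\sigma\ell^2)=o(1)$ to $\mathrm E\Sigma$. The part $\Sigma'$ due to isolated swaps therefore satisfies
$$\Sigma'\ge c\int_0^1\psi(u)\bar u\,du-o_P(1). \tag{8}$$

*Step 2: the size of a step.* Each pair $(i,s)$ has at most one isolated swap. At such a swap, the rank of $i$ drops by one and then stays constant. By Lemma 2(c),
$$|\nabla_1\hat w_i^\eta(s)|\ge\int_{\hat U_{is}-1/n}^{\hat U_{is}}\frac{du}{q_{s,\eta}(u)}-Ch\ln n .$$
The integral is at least $1/n$, and $h\ln n=o(1/n)$. Taking $\psi\equiv1$ gives $Q(\hat w^\eta)\gtrsim\sigma\Sigma'/n$, which proves the first part of (7).

There is a finite family of squares with the following property: if $A(\eta)\ge\delta$, then on one of them some exponential loading stays below $-\delta/2$ or above $\delta/2$. In the first case take $\psi(u)=u^{-2}1\{n^{-\epsilon}\le u\le1/2\}$. By Lemma 2(b), on $\mathcal G$ the integral above is at least $\delta/(4nU_{is})$ whenever $\psi(U_{is})>0$. Hence $Q(\hat w^\eta)\gtrsim\delta^2\sigma\Sigma'/n$, and (8) gives $\Sigma'\ge c_\delta\ln n$ with high probability. In the second case use $\psi(1-u)$. This proves (7).

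*Step 3: comparison with a Gaussian copula.* Put $\varkappa=\sigma\sqrt{\ln n}/n$. Let $\theta^*$ have zero loadings, any range in $I_1$, and smoothness defined by $h^{\mu_2^*}=\varkappa$. Then $\mu_2^*\to\mu_2^\circ/2+2\gamma$, so $\theta^*\in\Theta$ for large $d$. Since $\sigma^2=o(\varkappa)$, Lemmas 3 and 4(a) and equation (3) give
$$M(\theta^*;\hat U)\le\ln\varkappa+O_P(1).$$
Let $y=h^{\hat\mu_2}/\varkappa$. Since $M(\hat\theta;\hat U)\le M(\theta^*;\hat U)$, Lemma 3(b) implies
$$\ln y+\frac{c\,Q(\hat w^{\hat\eta})}{\varkappa y}\le O_P(1). \tag{9}$$
The left side is at least $\ln\{cQ(\hat w^{\hat\eta})/\varkappa\}$. Thus $Q(\hat w^{\hat\eta})=O_P(\sigma\sqrt{\ln n}/n)$, and the second part of (7) forces $A(\hat\eta)\to0$.

Inequality (9) also gives $y=O_P(1)$. If $y<1/\ln n$, the first part of (7) makes the left side of (9) at least $c\sqrt{\ln n}-\ln\ln n$, which diverges. So $y\ge1/\ln n$ with high probability. Therefore $\hat\mu_2-\mu_2^*=\ln y/\ln h\to0$. $\Box$

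## 4 Optimal rates with unknown margins

The ranks still determine the smoothness accurately below the threshold. To extract it, let $D_l$ be the average, over $s\in S\cap[1/4,3/4]^2$, of $(1-\hat\tau)/2$, where $\hat\tau$ is Kendall's tau between the sites $s\pm2^lhe$. Thus $D_l$ counts sign changes of the fields $W_i-W_j$. The pilot estimator $\log_2(D_1/D_0)$ of $H$ is an analogue of the level-crossing estimator of Feuerverger et al. (1994).

We refine the pilot by Richardson extrapolation, which here removes both bias and long-range correlation. For an integer $N$, define coefficients $c_l(t)$ by
$$\sum_lc_l(t)z^l=\prod_{j,k\ge0,\ j+k<N}\big\{1-2^{-t-jt-k(1-t)}z\big\}.$$
Let $\check\mu_2/2$ be the root $t\in[0,1]$ of $\sum_lc_l(t)D_l=0$ that is closest to the pilot. Set $\check\mu_2=1$ if this is undefined.

**Theorem 2.** Let $n,d\to\infty$ with $n\le d^{\gamma_0}$ for a fixed $\gamma_0$, and put
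$$r_{n,d}(\mu_2)=\big\{nd\min(1,\,nd^{-\mu_2/4})\big\}^{-1/2}.$$

(a) Let $\beta=\min_\Theta\min(H,1-H)$ and $N\beta>\gamma_0+2$. Then $\check\mu_2-\mu_2=O_P\{r_{n,d}(\mu_2)\}$, uniformly over $\Theta$ and all margins.

(b) Let $\mathcal N\subset\Theta$ be a neighborhood of an interior point $\theta^\circ$. There is $c>0$ such that, for large $n$ and $d$, every estimator $T$ based on the full data satisfies
$$\sup_{\theta\in\mathcal N}\ \sup_{(g_s)}\ \Pr\{|T-\mu_2|\ge c\,r_{n,d}(\mu_2)\}\ge1/4 .$$

(c) Statement (b) holds with the rate $n^{-1/2}$ for every coordinate of $\eta$. It also holds with this rate for $\mu_1$ if $\mu_2^\circ>1$.

The proof is in Appendices A.3 and A.4.

*Remark 1:* Above the threshold, the rate is $(nd)^{-1/2}$, as for directly observed Gaussian fields. Below it, the optimal rate is $n^{-1}d^{-1/2+\mu_2/8}$. This is faster than $1/n$ in the very regime where the semiparametric estimator is inconsistent. The estimator $\check\mu_2$ does not use the form of the loadings.

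*Remark 2:* The rate in (c) is attained by discarding all but a fixed set of sites, whenever the conditions of Genest et al. (1995) hold for that set. The simulations of Krupskii (2026) use $\mu_2=1.5$. At this value, the smoothness is the only parameter whose rate can benefit from more sites when the margins are unknown.

## 5 Conclusion

For the copulas (1), the boundary $n\approx d^{\mu_2/4}$ separates consistency of the semiparametric estimator from a complete loss of fitted tail dependence. The same boundary marks the point where unknown margins begin to slow the optimal rate for the smoothness. In terms of the correlation $\rho$ of the Gaussian component at neighboring sites, the relevant quantity is $n\sqrt{1-\rho}$.

The results are asymptotic and concern regular grids, so they do not quantify the errors in simulations with a few dozen sites. Theorem 1 leaves open the case $\gamma=\mu_2^\circ/4$ and the rate of the semiparametric estimator above the threshold. The estimator $\check\mu_2$ attains the optimal rate, but it uses many lags and would need tuning in practice.

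## A Appendix

### A.1 Proofs of Lemmas 1 and 2

Write $\langle\omega\rangle=1+|\omega|$. We use the following Fourier estimate, in which $\alpha$ ranges over a compact subset of $(0,4)$ and either $L\equiv1$ or $L(r)=1+|\ln(r/h)|$. Suppose that the derivatives of $\psi-\psi(0)$ of each order $0\le k\le7$ are $O\{|x|^{\alpha-k}L(|x|)\}$ for $0<|x|\le2$. Suppose also that those of $\psi$ are $O\{L(1)|x|^{-3}\}$ for $|x|\ge1$. Then
$$|\hat\psi(\omega)|\lesssim\langle\omega\rangle^{-2-\alpha}L(1/\langle\omega\rangle). \tag{10}$$
Indeed, cut $\psi-\psi(0)$ smoothly into pieces supported where $|x|\asymp2^{-m}$, $m\ge0$. Integration by parts bounds their transforms by $C2^{-m(2+\alpha)}L(2^{-m})(1+2^{-m}|\omega|)^{-7}$. The rest of $\psi$ contributes $O\{L(1)\langle\omega\rangle^{-7}\}$, and summing gives (10).

**Proof of Lemma 1:** The spectral density $f$ of $Z$ is an isotropic stable density. It is positive and jointly continuous in $\omega$ and the parameters. Near zero, $\rho(x)=1-(|x|/\mu_1)^{\mu_2}+O(|x|^{2\mu_2})$. The power term contributes a positive multiple of $|\omega|^{-2-\mu_2}$ at infinity, and (10) applies to the remainder. Hence $f\asymp\langle\omega\rangle^{-2-2H}$ uniformly over $\Theta$. It follows that $\|x\|_\Omega$ is equivalent to the smallest Sobolev norm of order $1+H$ among extensions of $x$ to $\mathbb R^2$.

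Take a smooth $\pi\ge0$, supported in $(-1,1)^2$, whose integer translates sum to one. For $j<J$, let $\pi_{jk}=\pi(\cdot/h_j-k)$, keeping those whose supports meet $\mathcal D$, and let $s_{jk}$ be the site nearest to $h_jk$. For $j=J$, use one site and one smooth cutoff equal to one on $\mathcal D$. Put $P_jx=\sum_kx(s_{jk})\pi_{jk}$. On $S$ we have $P_0x=x$ and
$$P_jx-P_{j+1}x=\sum_{k,k'}\{x(s_{jk})-x(s_{j+1,k'})\}\,\pi_{jk}\pi_{j+1,k'} .$$
Telescoping gives the decomposition in (a), with the nonzero products as the $\varphi_\lambda$.

A combination $\sum_{\Gamma_j}y_\lambda\varphi_\lambda$ has squared $L^2$ norm $O(h_j^2|y|^2)$, and its Laplacian has squared $L^2$ norm $O(h_j^{-2}|y|^2)$. The bound in (a) now follows from $\langle\omega\rangle^{2+2H}\lesssim h_j^{-2-2H}+h_j^{2-2H}|\omega|^4$.

The same argument applied to $P_0x$ gives $\|x\|_\Omega^2\lesssim h^{-2H}|x|^2$. This proves the eigenvalue bound and the lower bound on the determinant. For the upper bound, order the sites so that each, except the first, has an earlier neighbor. The successive conditional variances are then $O(h^{2H})$. The bounds on the loadings follow from their smoothness.

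The norm in (c) is at most a constant times the supremum of the aliased spectrum,
$$h^{-2}|1-e^{ibh\omega_1}|^{14}\sum_{k\in\mathbb Z^2}f(\omega+2\pi k/h)\lesssim h^{2H}.$$
Expanding $\rho$ at zero gives the formula for $v_b$, and (b) shows that $\kappa>0$. $\Box$

**Proof of Lemma 2:** The law of $W(s)$ is a convolution of log-concave laws, so $q$ is concave. By compactness, $q(1/2)\ge c$. These facts give the lower bound and the derivative bound in (a). The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, so
$$F'(x)=\mathrm E\,\mathcal I\{\Phi(x-a^\top V)\}\le\mathcal I\{F(x)\}.$$

For (b), write $W(s)=T+a_kV_k$ with $a_k>0$. Then $F'(x)=a_k^{-1}\Pr\{T\le x<W(s)\}\le\{1-F(x)\}/a_k$. The case $a_k<0$ is symmetric.

The bound on $F^{-1}$ in (c) follows from (a). With $x=F^{-1}(u)$ and any $z>0$,
$$0\le\partial_{a_k}F^{-1}(u)=\frac{\mathrm E\{V_k\phi(x-a^\top V)\}}{q(u)}\le z+\frac{\mathrm E(V_k;V_k>z)}{c\bar u}.$$
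Taking $z=2\ln(1/\bar u)$ completes the proof. $\Box$

### A.2 Proofs of Lemmas 3 and 4

**Proof of Lemma 3:** (a) Combine $\|x+y\|^2\le(1+t)\|x\|^2+(1+1/t)\|y\|^2$ with $\mathrm EX^{1+t}\ge(\mathrm EX)^{1+t}$ for $X\ge0$. This gives
$$\Lambda_\theta(w')^2\le(1+t)\Lambda_\theta(w)^2+(1+1/t)\|w-w'\|_\theta^2 .$$
Now minimize over $t>0$. The bound at zero follows from Jensen's inequality and Lemma 1(b).

(b) Let $X=h^{-2H}\sum_s\{\nabla_1w_i(s)\}^2$, which is $O(d^{5/2})$. If $|V|\le d^3$, then $\nabla_1(a^\top V)=O(h)$, and Lemma 1(c) gives $\|w_i-a^\top V\|_\Omega^2\ge cX-Cd$. The complementary event has probability $O(e^{-cd^3})$, which is negligible compared with $e^{-cX}$. Take logarithms and sum over $i$.

(c) For $j<J$, each $\xi_\lambda(x_i^\eta)$ is a sum of $O(2^j)$ increments between neighbors. So $\sup_\eta\{\sum_{\Gamma_j}\xi_\lambda(x_i^\eta)^2\}^{1/2}$ has $L^2$ norm $O(B_1/h)$. By Lemma 1(a), the $L^2$ norm of $\sup_\theta h^{1+H}\|x_i^\eta\|_\Omega$ is at most $CB_1\sum_j2^{-j\min_\Theta H}+ChB_0$. $\Box$

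**Proof of Lemma 4:** Take $i=1$. Write $Z_j(t)=\rho Z_j(s)+\sqrt{1-\rho^2}\,\zeta_j$, where $\rho=\rho(s-t)$. On $\mathcal G$,
$$|W_j(t)-W_j(s)|\le\varepsilon_j:=C\sigma\min(1+|\zeta_j|,\ell).$$
The variables $G_j=\Phi^{-1}(U_{js})$ are independent standard normal, and they are independent of the $\varepsilon_j$.

Let $N_-,N_0,N_+$ count the indices $j\ge2$ for which $G_j-G_1$ lies below, inside and above the interval $[-\varepsilon_1-\varepsilon_j,\,\varepsilon_1+\varepsilon_j]$. Since $\Phi^{-1}\circ F$ is 1-Lipschitz, on $\mathcal G$ only the indices counted by $N_0$ can change order with replicate 1. Thus $|R_{1t}-R_{1s}|\le N_0$, and
$$k^*:=\min(R_{1s},\,R_{1t},\,n+1-R_{1s},\,n+1-R_{1t})\ge1+\min(N_-,N_+).$$
Condition on $\varepsilon_1$ and on $U_{1s}=u$, where $|\Phi^{-1}(u)|\le\ell$. The counts are then multinomial. Because $\sigma\ell^2\to0$, their probabilities satisfy $\pi_0\lesssim\varepsilon_1\mathcal I(u)$ and $\pi_\pm\ge\bar u/2$.

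Let $p>0$ be a function on $(0,n]$ such that $p(k)$ is nonincreasing and $kp(k)$ is nondecreasing. With $B_m\sim\mathrm{Bin}(m,\pi_\pm)$,
$$\mathrm E\{N_0^2\,p(1+N_\pm)^2\}\le n\pi_0\,\mathrm E\,p(1+B_{n-2})^2+n^2\pi_0^2\,\mathrm E\,p(1+B_{n-3})^2 .$$
For $y=1+n\bar u$ and these values of $m$, we have $p(1+B_m)\le p(y)\max\{1,y/(1+B_m)\}$ and $\mathrm E(1+B_m)^{-2}\lesssim y^{-2}$. Integrating over $\varepsilon_1$ gives
$$\mathrm E\{1_{\mathcal G}(R_{1t}-R_{1s})^2p(k^*)^2\mid U_{1s}=u\}\lesssim\{n\sigma\mathcal I(u)+n^2\sigma^2\mathcal I(u)^2\}\,p(1+n\bar u)^2. \tag{11}$$

(a) Take $p(k)=k^{-1}\{1+\ln(n/k)\}^{-1/2}$, so that $n\mathcal I(u)\asymp1/p(n\bar u)$. The increment of $\Phi^{-1}(\hat U)$ is then $O\{|R_{1t}-R_{1s}|\,p(k^*)\}$. The right side of (11) is $O\{\sigma p(1+n\bar u)+\sigma^2\}$, and $\int_0^1p(1+n\bar u)\,du\lesssim\sqrt{\ln n}/n$.

(b) Work on $\mathcal G$. By Lemma 2(c), replacing $F_{t,\eta}^{-1}$ by $F_{s,\eta}^{-1}$ causes an error $O(h\ell^2)$, which is negligible. The same replacement at $\eta^\circ$, together with Lemma 2(a), gives $|\Phi^{-1}(U_{1t})-\Phi^{-1}(U_{1s})|\lesssim\sigma\ell$. Hence $|U_{1t}-U_{1s}|\lesssim\sigma\ell^2\bar U_{1s}$, and the increment of $w_1^\eta$ is $O(\sigma\ell^2)$.

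Fix a small $\delta>0$. The increment of $F_{s,\eta}^{-1}(\hat U)$ is $O(|R_{1t}-R_{1s}|/k^*)$. By (11) with $p(k)=1/k$, the event $\bar U_{1s}<h^\delta$ contributes $O\{\ell^4(\sigma^2h^\delta+\sigma/n)\}$ to the required expectation.

By Lemma 2(a), the first two derivatives of $F^{-1}$ are $O(\bar u^{-1})$ and $O(\bar u^{-2})$. On $\bar U_{1s}\ge h^\delta$, the increment of $x_1^\eta$ is therefore at most a constant times
$$h^{-\delta}\big|(\hat U_{1t}-\hat U_{1s})-(U_{1t}-U_{1s})\big|+h^{-2\delta}n^{-1/3}\sigma\ell^2 .$$
Given $W_1$, the difference $R_{1t}-R_{1s}$ is a sum of $n-1$ independent variables in $\{-1,0,1\}$, each with mean $U_{1t}-U_{1s}$. Each is nonzero with unconditional probability $O(\sigma)$. The expression between the bars thus has second moment $O(\sigma/n)$. Finally, $\sigma/n\le\sigma^2h^c$ because $\gamma>\mu_2^\circ/4$. A sufficiently small $\delta$ gives the result. $\Box$

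### A.3 Proof of Theorem 2(a)

Here $\sigma=h^H$. Let $\chi_u^{ij}(s)$ indicate that $W_i-W_j$ has opposite signs at $s\pm ue$, and put $\Pi^{ij}(s)=\sum_lc_l(H)\chi^{ij}_{2^lh}(s)$. The lags $u,v$ are of the form $2^lh$ with $l$ bounded. We claim that for $r=|s-t|\ge Ch$,
$$\begin{gathered}|\mathrm E\,\Pi^{12}(s)|\lesssim\sigma h^{N\beta},\qquad |\mathrm E\,\Pi^{12}(s)\chi_v^{13}(t)|\lesssim\sigma^2(h/r)^{N\beta},\\ |\mathrm E\,\Pi^{12}(s)\chi_v^{12}(t)|\lesssim\sigma^2r^{-H}(h/r)^{N\beta}.\end{gathered} \tag{12}$$

Condition on the factors. Then $Y=(W_1-W_2)/\sqrt2$ is Gaussian, with covariance $\rho$ and a smooth mean. Consider the field that defines the indicator at $t$, and let $\zeta_1,\zeta_2$ be the standardized sum and difference of its values at $t\pm ve$. These variables are independent, and they determine the indicator.

The functions $k_i(z)=\mathrm{Cov}\{Y(s+ze),\zeta_i\}$ satisfy, for $|z|\le r/4$,
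$$|k_1|\le1,\qquad |k_1^{(j)}|\lesssim r^{2H-j}\ \ (j\ge1),\qquad |k_2^{(j)}|\lesssim(v/r)^{1-H}r^{H-j}\ \ (j\ge0). \tag{13}$$
Put $\nu^2=1-k_1(0)^2-k_2(0)^2$. For the pair $13$ we have $\nu^2\ge3/4$. For the pair $12$ we have $\nu\asymp r^H$ when $C$ is large. For the first bound in (12), take $k_1=k_2=0$ and $r=\nu=1$.

Define
$$X=\frac{Y(s+ue)+Y(s-ue)}{2\nu},\qquad X'=\frac{Y(s+ue)-Y(s-ue)}{2u^H},$$
so that $\chi^{12}_u(s)=1\{|X|<u^H|X'|/\nu\}$. We express their conditional law given $\zeta$ in the variables $x=(u/r)^H$ and $y=(u/r)^{1-H}$. For any smooth function $k$,
$$u=rxy,\qquad \rho(2ue)=\exp\{-(2r/\mu_1)^{2H}x^2\},\qquad \frac{k(u)-k(-u)}{u^H}=r^{1-H}y\int_{-1}^1k'(zrxy)\,dz .$$
By these identities and (13), the conditional covariance matrix of $(X,X')$ extends to a smooth function of $(x,y)\in[0,c]^2$ with uniformly bounded derivatives. At the origin it is diagonal with entries of order one, so it is uniformly nondegenerate for small $c$. Likewise, the conditional mean of $X'$ and all derivatives of both conditional means are $O(B)$. Here $B$ is $1+|\zeta|$ plus the norms of the factor vectors of the three replicates.

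If $p_{x,y}$ denotes the corresponding bivariate normal density, the conditional expectation of $\chi^{12}_u(s)$ is
$$\frac{u^H}\nu\Psi(x,y),\qquad \Psi(x,y)=\int_{-1}^1\!\int_{\mathbb R}|z|\,p_{x,y}(z'z\,r^Hx/\nu,\ z)\,dz\,dz' .$$
The derivatives of $\Psi$ of orders $0,\dots,N$ are $O(B^{N+1})$. Each Taylor term $u^Hx^jy^k$ with $j+k<N$ is a multiple of $u^{H+jH+k(1-H)}$, and the coefficients $c_l(H)$ annihilate it. The conditional expectation of $\Pi^{12}(s)$ is therefore $O\{\sigma\nu^{-1}B^{N+1}(h/r)^{N\beta}\}$.

Given $\zeta_2$ and the factors, the indicator at $t$ confines $\zeta_1$ to an interval. Its length is at most $C\sigma$ times the sum of $|\zeta_2|$ and the norms of the factors. Hence $\mathrm E\{B^{N+1}\chi_v(t)\}\lesssim\sigma$, and (12) follows.

The same calculation without the coefficients $c_l$ gives, for all $s,t$,
$$\mathrm E\chi^{12}_u(s)=u^H\{\Psi_s+o(1)\},\qquad \mathrm E\chi_u^{12}(s)\chi_v^{12}(t)\lesssim\sigma^2\max(r,h)^{-H}, \tag{14}$$
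where $\Psi_s\asymp1$ does not depend on $u$. For $r<Ch$, the second bound follows from the first. The interval argument, applied to $Z_2(s+ue)+Z_2(s-ue)$, shows that $\mathrm E\{\chi_u^{12}(s)\mid W_1\}$ has $L^2$ norm $O(\sigma)$. So $\mathrm E\chi_u^{12}(s)\chi_v^{13}(t)\lesssim\sigma^2$ for all $s,t$.

Now expand the square of $\sum_lc_l(H)D_l$ according to whether two pairs of replicates share zero, one or two indices. Since $N\beta>2$, the bounds in (12) are summable over the grid, and
$$\mathrm E\Big\{\sum_lc_l(H)D_l\Big\}^2\lesssim\sigma^2h^{2N\beta}+\frac{\sigma^2}{nd}+\frac\sigma{n^2d}\lesssim\sigma^2r_{n,d}^2 . \tag{15}$$

By (14), $\mathrm{Var}\,D_l\lesssim\sigma^2/n$. Thus $D_0\asymp\sigma$ with high probability, and $D_l/D_0\to2^{lH}$ in probability. The pilot is therefore consistent, and $\sum_lc_l(t)D_l/D_0$ converges in $C^1[0,1]$ to
$$\prod_{j+k<N}\{1-2^{H-t-jt-k(1-t)}\}.$$
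This function vanishes at $t=H$, where its derivative is bounded away from zero uniformly over $\Theta$. The mean value theorem and (15) complete the proof. $\Box$

### A.4 Proof of Theorem 2(b) and (c)

We first reduce arbitrary procedures to ranks. The use of Ramsey's theorem to obtain order invariance follows Moran et al. (1985).

**Lemma 5.** Fix $n,d,\theta,\theta'$, a test $0\le\psi\le1$ based on the data, and $\varepsilon>0$. There are margins $(g_s)$ for which $\mathrm E_{\theta'}\psi-\mathrm E_\theta\psi$ is at most $\varepsilon$ plus the total variation distance between the two laws of the ranks.

**Proof of Lemma 5:** Let $\delta>0$. Choose disjoint compact intervals $B_1<\dots<B_m$ such that, under both parameters, the $nd$ values $W_i(s)$ fall in distinct intervals with probability at least $1-\delta$.

For an integer array $k$, let $\bar\psi(k)$ be the average of $\psi$ over $k+[0,1/2]^{nd}$. Color each set of $nd$ positive integers by the values of $\bar\psi$ on all its arrangements, rounded to multiples of $\delta$. Ramsey's theorem gives an infinite set whose $nd$-subsets all have the same color. From it choose successive blocks $k_{s1}<\dots<k_{sm}$, one for each site.

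Let $g_s$ be increasing and piecewise linear, mapping $B_l$ onto $k_{sl}+\Upsilon_{sl}+[0,\delta]$, where the $\Upsilon_{sl}$ are independent and uniform on $[0,1/2]$. When the $W_i(s)$ fall in distinct intervals, the average of $\psi$ over $\Upsilon$ is within $2nd\delta$ of the corresponding $\bar\psi(k)$. That value is within $\delta$ of a function of the ranks. For small $\delta$, the required inequality thus holds on average over $\Upsilon$, and hence for some value of $\Upsilon$. $\Box$

**Proof of Theorem 2(b):** Consider the path through $\theta^\circ$ on which $\mu_2=t$ varies while $\eta$ and $(h/\mu_1)^{\mu_2}$ stay fixed. Restrict it to $|t-\mu_2^\circ|\le r_{n,d}(\mu_2^\circ)\le h^{1/2}$. It then stays in $\mathcal N$ for large $d$, and $h^H\asymp\sigma$ along it.

By Lemma 5 and the two-point testing bound, it suffices to show that the law of the ranks is $C/r_{n,d}$-Lipschitz in $t$ in total variation. Take a rank test, regard it as a function on $\mathbb R^{nd}$, and let $\psi$ be its mollification at a radius smaller than $h/2$. We prove that $|\partial_t\mathrm E\psi(W)|\lesssim1/r_{n,d}$, and then let the radius tend to zero. We represent the derivative through Gaussian integration by parts, as Gobet (2001) did for diffusions, and localize it to near-ties.

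*Step 1: the velocity field.* A dot on $\rho$, $f$ or $\Omega$ denotes $\partial_t$. Put $\dot Z_i=\frac12\dot\Omega\Omega^{-1}Z_i$, so that
$$\partial_t\mathrm E\psi(W)=\mathrm E\sum_{i,s}\dot Z_i(s)\,\partial_{is}\psi(W). \tag{16}$$
Since $\dot\rho(x)=-(|x|/\mu_1)^t\ln(|x|/h)\rho(x)$, estimate (10) gives $|\dot f|/f\lesssim1+|\ln(h\langle\omega\rangle)|$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}(x^\top\dot Z_i)\le\int\Big|\sum_sx_se^{i\omega\cdot s}\Big|^2\frac{\dot f^2}f\,d\omega .$$
For $\alpha=(i,\lambda)$ with $\lambda\in\Gamma_j$, the Gaussian variable $\xi_\alpha=\xi_\lambda(\dot Z_i)$ therefore satisfies
$$\mathrm E\xi_\alpha^2\lesssim(j+1)^2h_j^{2H}. \tag{17}$$

*Step 2: localization.* Let $m_\alpha$ be the minimum of $|W_i(s)-W_k(s)|$ over $k\ne i$ and $s\in\operatorname{supp}\varphi_\lambda$. Define
$$y_\alpha=\xi_\alpha\min\{1,(2-m_\alpha h_j^{-H})_+\},\qquad \mathbf v_j=\sum_{i,\ \lambda\in\Gamma_j}y_\alpha\varphi_\alpha,$$
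where $\varphi_\alpha$ is $\varphi_\lambda$ placed in replicate $i$. The derivative $\partial_{is}\psi(W)$ vanishes unless $W_i(s)$ is within $h$ of another replicate at $s$. In that case $y_\alpha=\xi_\alpha$ for every $\lambda$ whose support contains $s$. By Lemma 1(a), we may thus replace $\dot Z$ by $\sum_j\mathbf v_j$ in (16).

Let $\partial_\alpha$ be the derivative with respect to $Z$ in the direction $\varphi_\alpha$. Gaussian integration by parts turns (16) into $\sum_j\mathrm E\{\psi(W)\Delta_j\}$, where
$$\Delta_j=\sum_\alpha\big(y_\alpha\,\varphi_\lambda^\top\Omega^{-1}Z_i-\partial_\alpha y_\alpha\big).$$
The variance identity for this divergence (Nualart, 2006, Section 1.3) gives
$$\mathrm E\Delta_j^2=\mathrm E\sum_i\|\mathbf v_{j,i}\|_\Omega^2+\mathrm E\sum_{\alpha,\alpha'}\partial_\alpha y_{\alpha'}\,\partial_{\alpha'}y_\alpha\ \lesssim\ \sum_\alpha\mathrm E\Big\{h_j^{-2H}y_\alpha^2+\sum_{\alpha'}(\partial_{\alpha'}y_\alpha)^2\Big\},$$
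with all indices at level $j$.

Almost surely, $m_\alpha$ depends locally on only two coordinates, so $\sum_{\alpha'}(\partial_{\alpha'}m_\alpha)^2\lesssim1$. The dual form of the bound in Lemma 1(a) gives $\sum_{\alpha'}(\partial_{\alpha'}\xi_\alpha)^2\lesssim h_j^{-2H}\mathrm E\xi_\alpha^2$. Hence
$$\mathrm E\Delta_j^2\lesssim h_j^{-2H}\sum_\alpha\mathrm E\big[(\xi_\alpha^2+\mathrm E\xi_\alpha^2)\,1\{m_\alpha\le2h_j^H\}\big]. \tag{18}$$

*Step 3: near-ties are rare.* Fix $k\ne i$ and $s_0\in\operatorname{supp}\varphi_\lambda$. Write $Z_k(s)=\rho(s-s_0)Z_k(s_0)+Z_k^\perp(s)$, and condition on $Z_i$, $Z_k^\perp$ and the factors. If $W_k$ comes within $2h_j^H$ of $W_i$ on the support, then the standard normal variable $Z_k(s_0)$ lies within $Ch_j^H$ of the range, over the support, of
$$s\mapsto\{W_i(s)-W_k(s)+\rho(s-s_0)Z_k(s_0)\}/\rho(s-s_0).$$
This function is determined by the conditioning. By Dudley's bound, its oscillation on the support has $L^2$ norm $O(h_j^H)$.

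Use the Cauchy–Schwarz inequality and sum over $k$. Each expectation in (18) is then $O\{\min(1,nh_j^H)\,\mathrm E\xi_\alpha^2\}$. With (17), we obtain
$$|\partial_t\mathrm E\psi(W)|\lesssim\sum_j(j+1)\{nh_j^{-2}\min(1,nh_j^H)\}^{1/2}\lesssim\{nd\min(1,n\sigma)\}^{1/2}\sum_j(j+1)2^{-j/2}.$$
This is $O(1/r_{n,d})$, as required. $\Box$

**Proof of Theorem 2(c):** It suffices to find two models whose parameters differ by a small $\delta$ and whose Kullback–Leibler divergence per replicate is $O(\delta^2)$. We then take $\delta=cn^{-1/2}$. We may reveal the factors, since this can only increase the divergence.

For a coordinate of $\eta$, take $g_s(x)=x$. The divergence is at most $\frac12\mathrm E\|\{a(\cdot;\eta')-a(\cdot;\eta^\circ)\}^\top V\|_\Omega^2$, which is $O(\delta^2)$ by Lemma 1(b).

For the range, we use the familiar confounding of variance and range (Zhang, 2004). Compare $\mu_1^\circ$ and $g_s(x)=x$ with $\mu_1'=(1+\delta)^{1/\mu_2}\mu_1^\circ$ and $g_s(x)=\sqrt{1+\delta}\,x$, where $\mu_2=\mu_2^\circ$. The conditional means again contribute $O(\delta^2)$. The two covariance functions have the same coefficient of $|x|^{\mu_2}$. By (10), their spectral densities differ by $O(\delta\langle\omega\rangle^{-2-2\mu_2})$. Thus
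$$-C\delta\,\Omega_*\preceq\Omega'-\Omega\preceq C\delta\,\Omega_*,$$
where $\Omega_*$ is the covariance matrix on $S$ with spectral density $\langle\omega\rangle^{-2-2\mu_2}$. The covariance part of the divergence is therefore $O[\delta^2\operatorname{tr}\{(\Omega^{-1}\Omega_*)^2\}]$.

The eigenvalues of $\Omega^{-1}\Omega_*$ are the squared singular values of the identity map from $(\mathbb R^d,\|\cdot\|_{\Omega_*})$ to $(\mathbb R^d,\|\cdot\|_\Omega)$. By minimal-norm extension and restriction, this map factors through the embedding of the Sobolev space of order $1+\mu_2$ on $\mathcal D$ into that of order $1+\mu_2/2$. The $k$th singular value of this embedding is $O(k^{-\mu_2/4})$ (Edmunds and Triebel, 1996, Chapter 3). The trace is thus at most $C\sum_kk^{-\mu_2}$, which is bounded when $\mu_2>1$. $\Box$
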